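# Optimal rates of asymptotic regularity for K-mappings with summable and nonsummable weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-mapping of nonexpansive mappings $T_1,T_2,\dots$ and weights $\lambda_i\in(0,1)$ is the limit $K$, when it exists, of the compositions $K_m$ of the first $m$ mappings $(1-\lambda_i)I+\lambda_iT_i$. In this article the weights are arbitrary, and a nonincreasing bound $\varepsilon_m$ on $\|Kx-K_mx\|$ is prescribed. For families with a common fixed point on closed convex sets of diameter at most one, we determine the worst case of $\|K^{n+1}x-K^nx\|$ up to factors depending only on $\lambda_1$. We do this over strictly convex Banach spaces and over Hilbert spaces. If all $\varepsilon_m$ are positive, however small, the worst case is $O(n^{-1/2})$ exactly when the weights are summable. Uniform convergence of $K_m$ on a bounded closed convex domain always makes $K$ asymptotically regular. For nonsummable weights, pointwise convergence does not.

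**Keywords:** nonexpansive mapping, K-mapping, infinite product, asymptotic regularity, lower bound

## 1 Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Banach space $X$. A mapping $T:C\to C$ is *nonexpansive* if it is 1-Lipschitz, and $F(T)$ is its fixed point set. It is *asymptotically regular* if the residual $\|T^{n+1}x-T^nx\|$ tends to zero for each $x\in C$. A mapping $U=\mu I+(1-\mu)T$, with $T$ nonexpansive and $0<\mu<1$, is *averaged*.

In 1976, Ishikawa [1] proved that averaged mappings of $C$ are asymptotically regular. In 1996, Baillon and Bruck [2] obtained the rate

$$\|U^{n+1}x-U^nx\|\le \operatorname{diam}C\,\sqrt{\frac{1-\mu}{\pi\mu n}}. \tag{1.1}$$

This was extended to variable parameters in [3] and to inexact iterations in [4]. In 2018, Bravo and Cominetti [5] showed that the constant $1/\sqrt\pi$ is optimal. For averagedness constants of finite compositions in Hilbert spaces, see [6–8].

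In 2011, Kangtunyakarn [9] considered nonexpansive mappings $T_i:C\to C$, weights $\lambda_i\in(0,1)$, and the compositions

$$K_0=I,\qquad K_m=(1-\lambda_m)K_{m-1}+\lambda_mT_mK_{m-1}. \tag{1.2}$$

Suppose that $X$ is strictly convex, $\bigcap_iF(T_i)\neq\emptyset$ and $\sum_i\lambda_i<\infty$. Then $K_m$ converges uniformly on $C$ to a nonexpansive mapping $K$, the *K-mapping*, and $F(K)=\bigcap_iF(T_i)$ [9, Lemma 2.11, Remark 2.12, Lemma 2.13]. These facts lead in [9] to a strongly convergent viscosity scheme in Hilbert space. The asymptotic regularity of that scheme is derived from an extra averaging term $\beta_nx_n$.

We ask how far the summability hypothesis can be relaxed. Without it the limit $K$ may still exist, and the proof that $F(K)=\bigcap_iF(T_i)$ then applies unchanged. The difficulty lies in iterating $K$.

Put $\mu_m=\prod_{i\le m}(1-\lambda_i)$. The mapping $K_m$ is averaged with $\mu=\mu_m$, so (1.1) applies to $K$ if $\lim\mu_m>0$, that is, if the weights are summable. Otherwise, suppose that $\operatorname{diam}C\le1$ and $\|Kx-K_mx\|\le\varepsilon_m$ on $C$. Comparing $K^n$ with $K_m^n$ bounds the residual by $(2n+1)\varepsilon_m+(\pi\mu_mn)^{-1/2}$. This can be made arbitrarily small only if $\liminf\varepsilon_m/\mu_m=0$. Being a uniform limit of averaged mappings is no help by itself, since every nonexpansive self-mapping of $C$ is such a limit.

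In this article, we find the order of the worst-case residual for all weights and all nonincreasing bounds $\varepsilon_m$, up to factors depending only on $\lambda_1$ (Theorems 3.1 and 3.2). For $\lambda_i\equiv1/2$, $\operatorname{diam}C\le 1$ and families with a common fixed point, some of the orders are as follows, where $\sigma>0$.

| Bound $\varepsilon_m$ | Strictly convex spaces | Hilbert spaces |
|---|---|---|
| $1$ for $m<N$, and $0$ for $m\ge N$ | $\min\{1,\sqrt{2^N/(Nn)}\}$ | $\min\{1,\sqrt{N/n}\}$ |
| $2^{-\sigma m}$ | $n^{-\sigma/(2\sigma+2)}$ | $\sqrt{(\log n)/n}$ |
| $(m+1)^{-\sigma}$ | $(\log n)^{-\sigma/2}$ | $n^{-\sigma/(2\sigma+1)}$ |

In the setting of [9], with $s=\sum\lambda_i<\infty$ and $\lambda_1$ fixed, our result improves (1.1) by a factor of order $\sqrt s$. It also shows that the remaining constant, which grows at least exponentially with $s$, cannot be reduced in order.

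Two devices are adapted from [5]. The regrouping in (3.4) is a simple form of the noncrossing transports used there. The use of coordinates indexed by pairs of iterates, followed by a Lipschitz extension, also comes from that paper. The Hilbert space theorem is the easier one. It rests on the standard inequality behind [6,7] and on planar examples of the kind used in [8].

## 2 Preliminaries

This section fixes the notation and prepares the pieces of the examples.

Fix weights $\lambda_i\in(0,1)$ and numbers $1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$. For $0\le m\le\infty$, put

$$\mu_m=\prod_{i=1}^m(1-\lambda_i),\qquad s_m=\sum_{i=1}^m\lambda_i,\qquad t_m=\sum_{i=1}^m\frac{\lambda_i}{1-\lambda_i}.$$

Then $\mu_m\le e^{-s_m}$, and the conditions $\mu_\infty>0$, $s_\infty<\infty$ and $t_\infty<\infty$ are equivalent. We set $K_\infty=K$ and $\varepsilon_\infty=0$, whether or not $\varepsilon_m\to0$.

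**Definition 2.1.** A *system* consists of a Banach space $X$, a nonempty closed convex set $C\subset X$ with $\operatorname{diam}C\le1$, and nonexpansive mappings $T_i:C\to C$ such that $Kx=\lim_mK_mx$ exists and

$$\|Kx-K_mx\|\le\varepsilon_m\qquad(x\in C,\ m\ge0).$$

For $n\ge1$, let $R_n$ be the supremum of $\|K^{n+1}x-K^nx\|$ over all $x\in C$ and all systems with $X$ strictly convex and $\bigcap_iF(T_i)\ne\emptyset$. Let $R_n^H$ be the same supremum with $X$ a Hilbert space.

The choice $\varepsilon_m=1$ for all finite $m$ requires only pointwise convergence.

For $\theta\in(0,1)$ and an integer $i\ge0$, let $m(i)$ be the least $m\in\{i,i+1,\dots,\infty\}$ such that

$$\mu_i\varepsilon_m\le\theta^2\mu_m. \tag{2.1}$$

Define

$$D(\theta)=\sum_{i=0}^\infty\lambda_{i+1}\mu_{m(i)},\qquad \theta_n=\sup\{\theta\in(0,1):n\theta^2D(\theta)\le1\}. \tag{2.2}$$

We shall see that about $1/(\theta^2D(\theta))$ iterations are needed to reach a residual of order $\theta$.

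**Lemma 2.1.** (see [10]) *A real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space.*

**Lemma 2.2.** *Put $w_{ij}=\lambda_j\mu_i/\mu_j$. If $u_j=(1-\lambda_j)u_{j-1}+\lambda_jv_j$ for $j\ge1$, then*

$$u_i=\mu_iu_0+\sum_{j=1}^iw_{ij}v_j. \tag{2.3}$$

*Moreover, for $0\le l\le i$,*

$$\mu_i+\sum_{j=1}^lw_{ij}=\frac{\mu_i}{\mu_l},\qquad \sum_{j>l}\lambda_j\mu_{j-1}=\mu_l-\mu_\infty. \tag{2.4}$$

*If $\mu_\infty>0$ and $\{v_j\}$ is bounded, then (2.3) also holds for $i=\infty$, with $u_\infty=\lim u_j$.*

*Proof.* Divide the recursion by $\mu_j$ and sum. For (2.4), use $\lambda_j/\mu_j=1/\mu_j-1/\mu_{j-1}$ and $\lambda_j\mu_{j-1}=\mu_{j-1}-\mu_j$. The last assertion follows by passing to the limit. ∎

**Lemma 2.3.**

(i) *$D$ is nondecreasing and $D\le1$.*

(ii) *$m(0)\ge1$, and $m(i)\le m(0)$ whenever $i\le m(0)$.*

(iii) *Suppose that there is a least integer $M$ with $\varepsilon_M\le\theta^2$. Then $m(i)\ge M$ for all $i$, $m(i)=i$ for $i\ge M$, and*

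$$0<\mu_M-\mu_\infty\le D(\theta)\le(1+s_M)\mu_M.$$

*Proof.* The index $m(i)$ is nonincreasing in $\theta$, and $\mu_{m(i)}\le\mu_i$. With (2.4), this gives (i). Part (ii) follows from $\varepsilon_0=1$ and $\mu_i\le1$. For $m\ge i$, condition (2.1) implies $\varepsilon_m\le\theta^2$, and for $m=i$ the two are equivalent. This proves the assertions about $m(i)$ in (iii). The bounds on $D$ follow by splitting its series at $M$. ∎

**Lemma 2.4.** *Let $0<\lambda<1$, $r=\lambda/(1-\lambda)$ and $0\le\psi\le1$. Then $\zeta=\exp(r(\mathrm i\psi-\psi^2))$ has the form $1-\lambda+\lambda z$ with $|z|\le1$.*

*Proof.* Since $|\zeta|^2=1-\lambda+\lambda|z|^2-|1-\zeta|^2/r$, we need $|1-\zeta|^2\le r(1-|\zeta|^2)$. With $x=r\psi^2$ and $y=r\psi$, this reads $\cosh x-\cos y\le r\sinh x$. It follows from

$$\cosh x-1\le\tfrac x2\sinh x\le\tfrac r2\sinh x,\qquad 1-\cos y\le\tfrac{rx}2\le\tfrac r2\sinh x.\qquad∎$$

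The next lemma supplies one coordinate of the main example. For an integer $L\ge1$, put $\omega=\pi/L$ and $\delta=(\omega/\lambda_1)^2$. Give $Z=\mathbb Z/2L\mathbb Z$ the translation-invariant metric $\rho(a,b)=|e^{\mathrm i\omega a}-e^{\mathrm i\omega b}|$.

**Lemma 2.5.** *Suppose that $\delta\le1$. Let $1\le i\le m\le P$ be integers, and let $a_0,b_0\in Z$ be distinct. There are 1-Lipschitz functions $u_0,\dots,u_P,v_1,\dots,v_P:Z\to[-2,2]$ such that:*

(a) *$u_j=(1-\lambda_j)u_{j-1}+\lambda_jv_j$ and $u_P(a)=u_0(a+1)$;*

(b) *$u_i(b_0)-u_i(a_0)\ge(1-3\delta\mu_m)\rho(a_0,b_0)$;*

(c) *the numbers $\tau_j=\|v_j-u_{j-1}\|_\infty$ satisfy*

$$\tau_j\le3\delta\frac{\mu_{j-1}}{\mu_1}\ \ (2\le j\le i),\qquad \tau_j\le2\delta\frac{\mu_{j-1}}{\mu_i}\ \ (i<j\le m),\qquad\tau_j=0\ \ (j>m).$$

*Proof.* Write $e^{\mathrm i\omega b_0}-e^{\mathrm i\omega a_0}=\rho_0e^{\mathrm i\phi}$, where $\rho_0=\rho(a_0,b_0)\le2$. For $f:Z\to\mathbb R$ and an integer $r\ge0$, put $\nabla_rf=f(b_0-r)-f(a_0-r)$. For $0\le h\le1/\lambda_1$, define

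$$g_h(a)=\cos(\omega(a+h)-\phi),\qquad \hat g_h(a)=\max\{g_h(a),\ g_h(a_0)+\rho_0-\rho(a,b_0)\}.$$

Both functions are 1-Lipschitz, and

$$\nabla_rg_h=\rho_0\cos(\omega(h-r)),\qquad\nabla_0\hat g_h=\rho_0.$$

Since $g_h(a)\ge g_h(b_0)-\rho(a,b_0)$, we also have

$$0\le\hat g_h-g_h\le\rho_0(1-\cos\omega h)\le\rho_0\delta/2\le\delta. \tag{2.5}$$

Set

$$v_1=\hat g_{1/\lambda_1},\qquad v_j=\hat g_1\ \ (2\le j\le i),\qquad v_j=g_1\ \ (i<j\le m),$$

$$u_0(a)=\sum_{r\ge1}\mu_m^{r-1}\sum_{j=1}^mw_{mj}v_j(a-r).$$

Define $u_j$ by the recursion in (a), taking $v_j=u_{j-1}$ for $j>m$. The coefficients in $u_0$ sum to 1, so all these functions are 1-Lipschitz with values in $[-2,2]$. By (2.3), $u_P(a)=u_m(a)=u_0(a+1)$. This proves (a).

For (b), formula (2.3) gives the convex combination

$$\nabla_0u_i=\sum_{j\le i}w_{ij}\nabla_0v_j+\sum_{r\ge1}\mu_i\mu_m^{r-1}\sum_{j\le m}w_{mj}\nabla_rv_j.$$

Here $\nabla_0v_j=\rho_0$ for $j\le i$, and $\nabla_1v_j=\rho_0$ for $i<j\le m$. For every other term, (2.5) and $(h-r)^2\le h^2+r^2$ give

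$$\nabla_rv_j\ge\rho_0(1-\delta-\omega^2r^2/2).$$

The terms with $r=1$ and $j\le i$ have total weight $\mu_m(1-\mu_i)$, and each falls short of $\rho_0$ by at most $3\delta\rho_0$. The terms with $r\ge2$ have total weight $\mu_i\mu_m$. Their mean shortfall is also at most $3\delta\rho_0$, because

$$\sum_{r\ge2}(1-\mu_m)\mu_m^{r-2}r^2=\frac{4-3\mu_m+\mu_m^2}{(1-\mu_m)^2}\le\frac4{\lambda_1^2}.$$

The two weights add up to $\mu_m$, which proves (b).

For (c), put $e=\|u_0-g_0\|_\infty=\|u_m-g_1\|_\infty$. In the Taylor expansion at $h=1$ the linear terms cancel, so

$$\|(1-\lambda_1)g_0+\lambda_1g_{1/\lambda_1}-g_1\|_\infty\le\frac{\omega^2(1-\lambda_1)}{2\lambda_1}\le\lambda_1\delta.$$

With (2.5), this yields $\|u_1-g_1\|_\infty\le(1-\lambda_1)e+2\lambda_1\delta$. Each $u_j$ with $j\ge1$ is a convex combination of $u_1$, $\hat g_1$ and $g_1$. Hence

$$\|u_j-g_1\|_\infty\le\max\{(1-\lambda_1)e+2\lambda_1\delta,\ \delta\}.$$

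Taking $j=m$ gives $e\le2\delta$, and therefore $\|u_j-g_1\|_\infty\le2\delta$ for all $j\ge1$. Finally, $v_j-u_{j-1}$ equals $(\mu_{j-1}/\mu_1)(\hat g_1-u_1)$ for $2\le j\le i$, and equals $(\mu_{j-1}/\mu_i)(g_1-u_i)$ for $i<j\le m$. This proves (c). ∎

## 3 Main result

**Theorem 3.1.** *Let $\lambda_i\in(0,1)$ and $1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$ be arbitrary, and let $\theta_n$ be given by (2.2). Then, for every $n\ge1$,*

$$\frac{\lambda_1^2(1-\lambda_1)}{500}\,\theta_n\ \le\ R_n\ \le\ \frac{12}{\sqrt{\lambda_1}}\,\theta_n. \tag{3.1}$$

*The upper bound holds for every system, without strict convexity or a common fixed point. For the lower bound it suffices to use finite-dimensional $\ell_p$ spaces, $1<p<\infty$, with the space and the system depending on $n$.*

*Proof.* Steps 1–3 give the upper bound, and Steps 4–6 give the lower bound.

For the upper bound, take any system and $x\in C$. We may suppose that $\theta_n<1$. Fix $\theta\in(\theta_n,1)$ and write $D=D(\theta)$. Then $n\theta^2D>1$, so $n\ge2$. It suffices to bound the residual by $12\theta/\sqrt{\lambda_1}$. Put

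$$L=\big\lfloor\theta^{-1}\sqrt{\lambda_1/8}\big\rfloor.$$

If $L=0$, the required bound exceeds 1, so assume $L\ge1$. Define

$$x_{a,i}=K_iK^ax,\qquad y_{a,j}=T_jx_{a,j-1},\qquad q(k)=1-(1-k/L)^2,$$

and measure the excess of the distances over this parabola by

$$E_{a,i}=\max_{0\le k\le L}\big(\|x_{a+k,i}-x_{a,i}\|-q(k)\big),\qquad E_a=E_{a,0}.$$

Then $0\le E_{a,i}\le1$. By nonexpansiveness, $E_{a,i}$ is nonincreasing in $i$, with limit $E_{a+1}$. Also,

$$\|y_{a+k,j}-y_{a,j}\|\le E_{a,j-1}+q(k)\qquad(0\le k\le L). \tag{3.2}$$

**Step 1.** Let $a\ge1$ and $E_{a+1}>0$, and put $\Delta_l=E_{a,l-1}-E_{a,l}\ge0$. We claim that, for all $i\ge1$,

$$\frac{\lambda_1}{L^2}\mu_{m(i)}\le\sum_{l=1}^i\frac{\mu_i}{\mu_l}\Delta_l+\mu_i(E_{a-1}-E_a). \tag{3.3}$$

Write $m=m(i)$. We may assume $\mu_m>0$. Since $E_{a,i}>0$ and $q(L)=1$, the maximum defining $E_{a,i}$ is attained at some $k$ with $1\le k\le L-1$. Put $b=a+k$. Two applications of (2.3) give

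$$x_{a,i}=\sum_{j\le i}w_{ij}y_{a,j}+\mu_i\Big(\mu_mx_{a-1,0}+\sum_{j\le m}w_{mj}y_{a-1,j}\Big)+\mu_i(x_{a,0}-x_{a-1,m}).$$

The last term has norm at most $\mu_i\varepsilon_m$, and the other terms form a convex combination.

Subtract this formula from the one for $x_{b,i}$. Since $\mu_iw_{mj}=\mu_mw_{ij}$, the terms with a given index $j\le i$ add up to $w_{ij}$ times

$$\begin{aligned}&(y_{b,j}-y_{a,j})+\mu_m(y_{b-1,j}-y_{a-1,j})\\&\quad=(1-\mu_m)(y_{b,j}-y_{a,j})+\mu_m(y_{b-1,j}-y_{a,j})+\mu_m(y_{b,j}-y_{a-1,j}).\end{aligned} \tag{3.4}$$

We have $q(k-1)+q(k+1)=2q(k)-2/L^2$. By (3.2), the norm of (3.4) is therefore at most

$$E_{a,j-1}+q(k)+\mu_m\big(E_{a-1}+q(k)\big)-2\mu_m/L^2.$$

The remaining differences, $x_{b-1,0}-x_{a-1,0}$ and $y_{b-1,j}-y_{a-1,j}$ for $j>i$, have norm at most $E_{a-1}+q(k)$. Summing, and using $\sum_{j\le i}w_{ij}=1-\mu_i$, we obtain

$$E_{a,i}\le\sum_{j\le i}w_{ij}E_{a,j-1}+\mu_iE_{a-1}-\frac{2\mu_m(1-\mu_i)}{L^2}+2\mu_i\varepsilon_m.$$

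Now $1-\mu_i\ge\lambda_1$, and (2.1) gives $2\mu_i\varepsilon_m\le2\theta^2\mu_m\le\lambda_1\mu_m/L^2$. Moreover, by (2.4),

$$\mu_iE_a+\sum_{j\le i}w_{ij}E_{a,j-1}-E_{a,i}=\sum_{l\le i}\frac{\mu_i}{\mu_l}\Delta_l.$$

These facts prove (3.3).

**Step 2.** Under the same assumptions, we claim that

$$\lambda_1D/L^2\le2(E_{a-1}-E_{a+1}). \tag{3.5}$$

Multiply (3.3) by $\lambda_{i+1}$ and sum over $i\ge1$. Since $\sum_{i\ge l}\lambda_{i+1}\mu_i\le\mu_l$ and $\sum_l\Delta_l=E_a-E_{a+1}$, we get

$$\frac{\lambda_1}{L^2}\sum_{i\ge1}\lambda_{i+1}\mu_{m(i)}\le E_{a-1}-E_{a+1}.$$

The remaining term of $D$ is $\lambda_1\mu_{m(0)}$, which is at most $\mu_{m(1)}$ by Lemma 2.3(ii). By (3.3) with $i=1$, we have $\lambda_1\mu_{m(1)}/L^2\le E_{a-1}-E_{a+1}$. Adding the two estimates gives (3.5).

**Step 3.** We show that $E_n=0$.

Otherwise (3.5) holds for $a=1,\dots,n-1$, and summation gives $(n-1)\lambda_1D\le4L^2$. But $(n-1)D\ge nD/2>1/(2\theta^2)$. Thus $L^2>\lambda_1/(8\theta^2)$, contrary to the choice of $L$.

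Hence $E_n=0$, and

$$\|K^{n+1}x-K^nx\|\le q(1)\le\frac2L\le\frac{4\sqrt8\,\theta}{\sqrt{\lambda_1}}\le\frac{12\theta}{\sqrt{\lambda_1}}.$$

**Step 4.** We choose the parameters for the lower bound.

Now fix $\theta\in(0,1)$ with $n\theta^2D\le1$, where $D=D(\theta)$. Redefine

$$L=\Big\lceil\frac{100}{\lambda_1^2\mu_1\theta}\Big\rceil,$$

and let $\delta$, $Z$ and $\rho$ be as in Lemma 2.5. Then $\delta\le\mu_1\theta^2/1000$ and $L\delta\le1/10$. Since $D\le1$,

$$6\delta(2n+L)D\le0.012+0.6<2/3.$$

For an integer $P$ with $1\le P\le m(0)$, put

$$m_i=\min\{m(i),P\}\quad(0\le i\le P),\qquad D_P=\sum_{i=0}^{P-1}\lambda_{i+1}\mu_{m_i}.$$

Note that $m_0=m_P=P$.

If $m(0)<\infty$, take $P=m(0)$. Then $D_P\le D$ by Lemma 2.3(ii). If $m(0)=\infty$, use $D_P\le D+s_P(\mu_P-\mu_\infty)$. The last term tends to zero as $P\to\infty$: this is clear for summable weights, and otherwise follows from $\mu_P\le e^{-s_P}$. In either case we can fix a finite $P\le m(0)$ with

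$$6\delta(2n+L)D_P<2/3. \tag{3.6}$$

Since $P\le m(0)$, we also have

$$\varepsilon_l>\theta^2\mu_l>0\qquad(0\le l<P). \tag{3.7}$$

**Step 5.** We construct a system.

For each triple $\alpha=(i,a_0,b_0)$ with $1\le i\le P$ and $a_0\ne b_0$ in $Z$, apply Lemma 2.5 with $m=m_i$. Denote the results by $u_j^\alpha$, $v_j^\alpha$ and $\tau_j^\alpha$. Add one further index $\alpha$ for which $u_j^\alpha=v_j^\alpha\equiv2$ and $\tau_j^\alpha=0$.

Let $d$ be the number of indices, put $C=[-2,2]^d$, and define points of $C$ by

$$x_{a,j}=(u_j^\alpha(a))_\alpha,\qquad y_{a,j}=(v_j^\alpha(a))_\alpha\qquad(a\in Z).$$

Each of these points has sup norm 2, and $x_{a,P}=x_{a+1,0}$. Put $\eta_i=3\delta\mu_{m_i}$. For $1\le j\le P$ and $0\le i\le P$, Lemma 2.5 gives

$$\|y_{a,j}-y_{b,j}\|_\infty\le\rho(a,b),\qquad\|x_{a,i}-x_{b,i}\|_\infty\ge(1-\eta_i)\rho(a,b). \tag{3.8}$$

Here the case $i=0$ follows from the case $i=P$.

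For each $j\le P$, the assignment

$$0\mapsto0,\qquad x_{a,j-1}\mapsto(1-\eta_{j-1})y_{a,j}\quad(a\in Z)$$

is therefore well defined and nonexpansive in the sup norm. Extend each coordinate to $C$ by Lemma 2.1, and truncate it to $[-2,2]$. Then replace its $\alpha$-coordinate at $x$ by the nearest point of $[x_\alpha-\tau_j^\alpha,\ x_\alpha+\tau_j^\alpha]$. Call the resulting mapping $S_j$.

Each new coordinate is the median of three 1-Lipschitz functions, and it lies between $x_\alpha$ and the previous value. Hence $S_j:C\to C$ is nonexpansive in the sup norm, and $S_j0=0$. At $x=x_{a,j-1}$ the interval contains $v_j^\alpha(a)$. Consequently,

$$|(S_jx)_\alpha-x_\alpha|\le\tau_j^\alpha\quad(x\in C),\qquad\|S_jx_{a,j-1}-y_{a,j}\|_\infty\le2\eta_{j-1}. \tag{3.9}$$

For $1<p<\infty$, put $\kappa=d^{-1/p}$ and $\|x\|=\frac\kappa4\|x\|_p$. This norm is strictly convex, and

$$\tfrac\kappa4\|x\|_\infty\le\|x\|\le\tfrac14\|x\|_\infty.$$

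In particular, $\operatorname{diam}C\le1$. Define $T_j=\kappa S_j$ for $j\le P$, and $T_j=I$ for $j>P$. These self-mappings of $C$ fix $0$ and are nonexpansive in both norms. Also, $K=K_P$.

It remains to check the bounds $\varepsilon_l$ for $1\le l<P$. Fix $\alpha=(i,a_0,b_0)$, and estimate $\sum_{j=l+1}^P\lambda_j\tau_j^\alpha$ by Lemma 2.5(c) and (2.4). By (3.7), the indices $j\le i$ contribute at most

$$3\delta\mu_l/\mu_1\le3\delta\varepsilon_l/(\mu_1\theta^2).$$

The indices $j>i$ contribute only if $l'=\max\{l,i\}<m_i$. In that case $i\le l'<m(i)$, so (2.1) fails at $m=l'$, and they contribute at most

$$2\delta\mu_{l'}/\mu_i\le2\delta\varepsilon_{l'}/\theta^2\le2\delta\varepsilon_l/\theta^2.$$

The total is at most $\varepsilon_l$, since $\delta\le\mu_1\theta^2/1000$.

By (3.9), we have $|(K_jx-K_{j-1}x)_\alpha|\le\lambda_j(\tau_j^\alpha+2(1-\kappa))$ for all $x\in C$. Hence

$$\|Kx-K_lx\|\le\tfrac14\big(\varepsilon_l+2P(1-\kappa)\big).$$

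Since $\varepsilon_l>0$ for $l<P$, this is at most $\varepsilon_l$ for all large $p$. We have obtained a system.

**Step 6.** We bound its residual from below.

By (3.9), $\|T_jx_{a,j-1}-y_{a,j}\|_\infty\le2\eta_{j-1}+2(1-\kappa)$. Lemma 2.5(a) and the nonexpansiveness of each factor in (1.2) then give

$$\|Kx_{a,0}-x_{a+1,0}\|_\infty\le\xi:=6\delta D_P+2P(1-\kappa).$$

By (3.6), we can increase $p$ so that $(2n+L)\xi\le2/3$ and $\kappa\ge0.9$.

Take $x=x_{0,0}$. Then $\|K^ax-x_{a,0}\|_\infty\le a\xi$ for all integers $a\ge0$. Since $\rho(n,n+L)=2$ and residuals are nonincreasing, (3.8) yields

$$L\|K^{n+1}x-K^nx\|_\infty\ge\|K^{n+L}x-K^nx\|_\infty\ge2(1-3\delta)-\tfrac23\ge1.$$

Finally, $L\le101/(\lambda_1^2\mu_1\theta)$, so

$$\|K^{n+1}x-K^nx\|\ge\frac\kappa{4L}\ge\frac{\lambda_1^2(1-\lambda_1)}{500}\,\theta.$$

Taking the supremum over $\theta$ completes the proof. ∎

The corresponding result in Hilbert spaces has a different form.

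**Theorem 3.2.** *Let $\lambda_i$ and $\varepsilon_m$ be as in Theorem 3.1, and put*

$$h_n=\inf_{0\le m\le\infty}\max\{\varepsilon_m,\sqrt{t_m/n}\}.$$

*Then $\lambda_1h_n/7\le R_n^H\le2h_n$ for every $n\ge1$.*

*Proof.* Let $x^*$ be a common fixed point. The Hilbert space identity for convex combinations gives

$$\|K_jx-x^*\|^2\le\|K_{j-1}x-x^*\|^2-\frac{1-\lambda_j}{\lambda_j}\|K_jx-K_{j-1}x\|^2.$$

If $t_m<\infty$, the Cauchy–Schwarz inequality then yields

$$\|K_mx-x\|^2\le t_m\big(\|x-x^*\|^2-\|Kx-x^*\|^2\big).$$

At one of the points $x,Kx,\dots,K^{n-1}x$, the bracket is at most $1/n$. The residual there is at most $\varepsilon_m+\sqrt{t_m/n}$. Since residuals are nonincreasing, $R_n^H\le2h_n$.

For the lower bound, note that $h_n\le1$, and take $0<h<h_n$. There is a least integer $M\ge1$ with $t_M>nh^2$, and the definition of $h_n$ forces $\varepsilon_{M-1}>h$. Put $\psi=\lambda_1h/t_M\le1$ and $\nu=\mathrm i\psi-\psi^2$.

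Let $C=\{x\in\mathbb C:|x|\le1/2\}$. Lemma 2.4 provides linear nonexpansive mappings $T_1,\dots,T_M$ with $K_mx=e^{t_m\nu}x$ for $m\le M$. Put $T_j=I$ for $j>M$. For $m<M$,

$$|Kx-K_mx|\le t_M|\nu|/2\le h\le\varepsilon_m,$$

so this is a system with common fixed point $0$. The number $e^{t_M\nu}$ has argument $\lambda_1h\le1$, and its $n$th power has modulus at least $e^{-1}$. The residual at $x=1/2$ is thus at least $\sin(\lambda_1h)/(2e)\ge\lambda_1h/7$. Let $h\uparrow h_n$. ∎

We now draw the consequences for the summability hypothesis. We write $A\asymp B$ if $A/B$ lies between two positive constants.

**Corollary 3.3.**

(i) *Suppose that $s=\sum_i\lambda_i<\infty$ and $\varepsilon_m=1$ for all finite $m$. Then, with constants depending only on $\lambda_1$,*

$$R_n\asymp\min\Big\{1,\frac1{\sqrt{ns\mu_\infty}}\Big\}\ \ge\ \min\Big\{1,\frac{e^{s/2}}{\sqrt{ns}}\Big\}.$$

(ii) *Suppose that $\varepsilon_m>0$ for all finite $m$. Then each of the estimates $R_n=O(n^{-1/2})$ and $R_n^H=O(n^{-1/2})$ is equivalent to $\sum_i\lambda_i<\infty$.*

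*Proof.* In (i), $m(i)=\infty$ for every $i$, so $D\equiv s\mu_\infty$. Apply Theorem 3.1.

In (ii), summability gives $D\ge s_\infty\mu_\infty>0$, and hence $R_n^H\le R_n=O(n^{-1/2})$. If the weights are not summable, then $t_m\to\infty$, and

$$\sqrt n\,h_n=\inf_m\max\{\sqrt n\,\varepsilon_m,\sqrt{t_m}\}\to\infty.$$

By Theorem 3.2, both estimates fail. ∎

**Corollary 3.4.** *Let $C$ be a nonempty bounded closed convex subset of any Banach space, let $T_i:C\to C$ be nonexpansive, and let $\lambda_i\in(0,1)$ be arbitrary. If $K_m\to K$ uniformly on $C$, then*

$$\sup_{x\in C}\|K^{n+1}x-K^nx\|\to0.$$

*Moreover, let $f:C\to C$ and $\alpha_n\in[0,1]$ with $\alpha_n\to0$. Then every sequence in $C$ with $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)K_nx_n$ satisfies $\|x_n-Kx_n\|\to0$.*

*Proof.* Rescale so that $\operatorname{diam}C\le1$. For $m\ge1$, take $\varepsilon_m=\sup_{l\ge m}\sup_{x\in C}\|Kx-K_lx\|$, which tends to zero. By Lemma 2.3, $D$ is positive and nondecreasing, so $\theta_n\to0$. The first assertion follows from Theorem 3.1.

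For the second, $\|x_{n+1}-Kx_n\|\to0$, so $\|x_{n+N}-K^Nx_n\|\to0$ for each fixed $N$. Hence

$$\limsup_n\|x_n-Kx_n\|\le\sup_{x\in C}\|K^{N+1}x-K^Nx\|.$$

Let $N\to\infty$. ∎

**Corollary 3.5.** *Let $\lambda_i\equiv1/2$ and $n\ge2$. Then $R_n$ and $R_n^H$ have the orders in the table of Section 1. The constants are absolute in the first row, for all $N\ge1$, and depend only on $\sigma$ in the other rows.*

*Proof.* Here $\mu_m=2^{-m}$ and $t_m=m$. The Hilbert column follows by minimizing in Theorem 3.2. We compute $D$ for the other column.

In the first row, $m(i)=\max\{i,N\}$, so $D\equiv(N+2)2^{-N-1}$.

In the second row, let $M$ be as in Lemma 2.3(iii), so that $2^{-M}\asymp\theta^{2/\sigma}$. If $i<M$ and $m=m(i)$ is finite, then (2.1) and $\theta^2<2^{-\sigma(M-1)}$ give

$$\sigma(m-M+1)>m-i\ge M-i.$$

Thus $\sum_{i<M}2^{-m(i)}=O(2^{-M})$, and $D(\theta)\asymp\theta^{2/\sigma}$.

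In the third row, $M\asymp\theta^{-2/\sigma}$. Lemma 2.3(iii) gives $\log(1/(\theta^2D(\theta)))\asymp\theta^{-2/\sigma}$ as $\theta\to0$.

In each case, (2.2) and Theorem 3.1 give the stated order. ∎

The last example shows that the summability hypothesis of [9, Lemma 2.11] is necessary. It also shows that pointwise convergence cannot replace uniform convergence in Corollary 3.4.

**Example 3.6.** Let $\lambda_i\in(0,1)$ be any nonsummable weights. Split $\mathbb N$ into consecutive finite blocks $B_1,B_2,\dots$ with

$$b_k:=\sum_{i\in B_k}\frac{\lambda_i}{1-\lambda_i}\ge2^k.$$

Apply Lemma 2.4 with $\psi=\pi/(2b_k)$. On any prescribed plane in $\ell_2$, it gives linear nonexpansive mappings $T_i$, $i\in B_k$, whose factors in (1.2) compose to a quarter turn multiplied by $c_k=\exp(-\pi^2/(4b_k))$. Let these $T_i$ be the identity on the orthogonal complement, and let $C$ be the unit ball. Note that $c=\prod_kc_k>0$.

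If all blocks use the same oriented plane, then $K_mx$ diverges for every nonzero $x$ in that plane, although $0$ is a common fixed point.

Now let $B_{2k-1}$ turn $e_{2k}$ towards $e_{2k+1}$, and let $B_{2k}$ turn $e_{2k-1}$ towards $e_{2k}$. A vector supported on the first $2k$ coordinates is supported on the first $2k+2$ after block $B_{2k+2}$, and no later factor moves it. By density and nonexpansiveness, $K_mx$ converges for every $x$. However,

$$Ke_{2k}=c_{2k-1}c_{2k+2}\,e_{2k+2}.$$

The vectors $K^ne_2$ are therefore orthogonal, with norms at least $c$. Hence $\|K^{n+1}e_2-K^ne_2\|\ge\sqrt2\,c$ for all $n$, and $K$ is not asymptotically regular.

## References

1. Ishikawa, S: Fixed points and iteration of a nonexpansive mapping in a Banach space. Proc. Am. Math. Soc. **59**, 65–71 (1976)
2. Baillon, JB, Bruck, RE: The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Lecture Notes in Pure and Appl. Math., vol. 178, pp. 51–81. Dekker, New York (1996)
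3. Cominetti, R, Soto, JA, Vaisman, J: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, 757–772 (2014)
4. Bravo, M, Cominetti, R, Pavez-Signé, M: Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. Math. Program. **175**, 241–262 (2019)
5. Bravo, M, Cominetti, R: Sharp convergence rates for averaged nonexpansive maps. Israel J. Math. **227**, 163–188 (2018)
6. Ogura, N, Yamada, I: Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. Numer. Funct. Anal. Optim. **23**, 113–137 (2002)
7. Combettes, PL, Yamada, I: Compositions and convex combinations of averaged nonexpansive operators. J. Math. Anal. Appl. **425**, 55–70 (2015)
8. Huang, X, Ryu, EK, Yin, W: Tight coefficients of averaged operators via scaled relative graph. J. Math. Anal. Appl. **490**, 124211 (2020)
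9. Kangtunyakarn, A: Iterative algorithms for finding a common solution of system of the set of variational inclusion problems and the set of fixed point problems. Fixed Point Theory Appl. **2011**, 38 (2011)
10. McShane, EJ: Extension of range of functions. Bull. Am. Math. Soc. **40**, 837–842 (1934)
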